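\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\Cwf}{\mathsf{C}_{\mathrm{wf}}}
\newcommand{\Crev}{\mathsf{C}_{\mathrm{rev}}}
\newcommand{\lamcut}{\lambda_{\mathrm{cut}}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
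\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bGam}{\mathbf{\Gamma}}
\newcommand{\bDel}{\mathbf{\Delta}}
\newcommand{\bLam}{\mathbf{\Lambda}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Coherence-Time Law for the Waterfilling Gain of the IID Rayleigh MIMO Channel Without Receiver CSI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the independent and identically distributed (IID) Rayleigh multiple-input multiple-output (MIMO) channel with $N$ receive antennas, $\lceil\beta N\rceil$ transmit antennas and coherence time $T$. The transmitter has noncausal channel state information (CSI) and the receiver has none. The capacity lies between the isotropic capacity of the reverse link and the waterfilling capacity, and this paper locates it between the two. Fix $\beta$ and the signal-to-noise ratio (SNR), let $N$ be large, and let $1\le T\le N^2$. The loss from waterfilling is then of exact order $\min\{N,N^2/T\}$, and the gain over the reverse link is at least of order $\min\{T,N\}$. For $\beta>1$ the second order is exact as well, so the ratio of gain to loss is of order $T/N$. In particular, the fast-fading capacity for $\beta>1$ is determined to within a number of nats that does not grow with the number of antennas. For $\beta\le1$ the upper bound on the gain is weaker. At every $\beta$, the capacity per antenna tends to the waterfilling value if and only if $T/N\to\infty$, and to the reverse-link value if and only if $T/N\to0$.
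\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation and prior work}
The waterfilling capacity of a large IID MIMO channel is an integral over the Mar\v{c}enko--Pastur law \cite{Telatar,TV}. Akrout and Heath \cite{AH} evaluate it for the square channel as a function of one angle; related parametric formulas appear in \cite{Dai}. They interpret its excess over the isotropic capacity as the gain from transmitter CSI, and they name reciprocal links as a setting where that CSI is available. The formula also assumes that the receiver knows the channel. On a reciprocal link, however, reverse pilots inform only the transmitter. It is therefore natural to ask how much of the gain transmitter CSI delivers by itself.

The capacity with a state known only to the transmitter is an optimization over auxiliary variables \cite{Shannon,GP}. It simplifies when the receiver knows at least as much as the transmitter \cite{CS}. Otherwise, work on fading channels has concentrated on achievable rates \cite{Kramer,NL}. The usual upper bound reveals the channel to the receiver, so it does not depend on the coherence time $T$. The usual chain-rule lower bound charges order $(N^2/T)\log(1+T/N)$ for the missing knowledge, as in \cite{RLJ}. These bounds do not give the dependence of the capacity on $T$.

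\subsection{Contributions}
Let $\C_T$ be the capacity with noncausal transmitter CSI and no receiver CSI. Let $\Cwf$ be the waterfilling capacity and $\Crev$ the isotropic capacity of the reverse link. All three are totals over the antennas. For a fixed aspect ratio $\beta$, a fixed SNR, large $N$ and $1\le T\le N^2$, we prove the following.
\begin{itemize}
\item For $\beta>1$, the gain $\C_T-\Crev$ is of exact order $\min\{T,N\}$. At $T=1$ this determines a capacity of order $N$ up to an additive constant. The converse holds for all codes.
\item For every $\beta$, the loss $\Cwf-\C_T$ is of exact order $\min\{N,N^2/T\}$. A scheme without pilots removes the customary logarithm, and no code improves the order further.
\item For $\beta\le1$, the gain is at least of order $\min\{T,N\}$ and is $o(N)$ when $T=o(N)$. Its exact order for $T\ll N$ remains open. The bounds suffice to show that the closed form of \cite{AH} survives the removal of receiver CSI exactly when $T/N\to\infty$.
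\end{itemize}
The converses start from the worst-case noise idea of Sato \cite{Sato}. When both ends know the channel, a worst-case noise covariance is known to cancel the waterfilling gain \cite{JB,Yu}. Here that covariance depends on fading which the receiver does not see. The main step is Lemma~\ref{lem:key}, which shows that substituting it for white noise has a cost \emph{quadratic} in what can be predicted about it. The lemma relies on a transport inequality of Ledoux, Nourdin and Peccati \cite{LNP}.

\subsection{Outline}
Section~\ref{sec:model} gives the model and the standard facts we use. Section~\ref{sec:ach} derives the achievable rates and Section~\ref{sec:conv} the converses. Section~\ref{sec:law} combines them into Theorem~\ref{thm:main}, and Section~\ref{sec:remarks} concludes.

\section{Background on MIMO capacity with one-sided CSI}\label{sec:model}
The capacity of interest is measured against two classical ones. This section defines all three and lists the tools taken from the literature.

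\subsection{System model}
There are $N$ receive antennas and $\lceil\beta N\rceil$ transmit antennas. A codeword spans $n$ blocks of $T$ channel uses, with
\begin{align}
\bY_i=\bH_i\bX_i+\bZ_i\in\bbC^{N\times T},\qquad i=1,\dots,n .
\end{align}
The entries of the $\bH_i$ are IID $\CN(0,1/N)$ and those of the $\bZ_i$ are IID $\CN(0,1)$. The message $M$ is uniform on a finite set. Message, fading and noise are independent. The encoder is any possibly randomized function of $M$ and $\bH^n=(\bH_1,\dots,\bH_n)$ with
\begin{align}\label{eq:power}
\E\sum_i\|\bX_i\|_\F^2\le nTN\rho ,
\end{align}
where $\rho$ is the SNR of \cite{AH}. The decoder sees only $\bY_1,\dots,\bY_n$. We write $\C_T$ for the capacity in nats per channel use. The CSI is called \emph{causal} if $\bX_i$ may depend on the fading only through $\bH_1,\dots,\bH_i$. Separate codes can be run on disjoint columns of each block, so
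\begin{align}\label{eq:super}
(T+T')\,\C_{T+T'}\ge T\,\C_T+T'\,\C_{T'} .
\end{align}

\subsection{The two benchmark capacities}
Let $\bW=\bH\bH^*$ have eigenvalues $\lambda_1,\dots,\lambda_N$. If the receiver also knows the fading, the capacity is \cite{Telatar,JP}
\begin{align}\label{eq:wf}
\Cwf=\E\sum_j\Big(\log\frac{\lambda_j}{\lamcut}\Big)^+,
\qquad
\E\sum_j\Big(\frac1{\lamcut}-\frac1{\lambda_j}\Big)^+=N\rho ,
\end{align}
so $\C_T\le\Cwf$. Now reverse the link, keeping the total power and leaving the CSI at the same terminal. The channel is $\bH^*$, only its receiver knows it, and its capacity is \cite{Telatar}
\begin{align}
\Crev=\E\log\det(\bI+\rho\bW).
\end{align}
At $\beta=1$ this is also the isotropic capacity of the forward link.

\subsection{Notation and standard facts}
Throughout, $\beta,\rho>0$ are fixed and $N\ge N_0(\beta,\rho)$. The positive constants $c,c_0,c_1,\dots$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $(\beta,\rho)$. The symbol $o(n)$ refers to $n\to\infty$ with all other parameters fixed. We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the real Frobenius inner product, $\cW_2$ for the quadratic Wasserstein distance, and $\phi_{\bGam}$ for the density of $\CN(0,\bGam)$. Scalar functions act on Hermitian matrices through their eigenvalues. The letter $\bG$ denotes an independent Gaussian Hermitian matrix whose $N^2$ real orthonormal coordinates are IID $\mathcal N(0,1/N)$, so that $\E\|\bG\|_\F^2=N$.

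\begin{itemize}
\item[(F1)] The following hold outside events of probability $e^{-cN}$ \cite{BS,Ver}. First, $\|\bW\|\le\bar\lambda$ for a constant $\bar\lambda$, and $\|\bG\|\le3$. Second, if $\beta>1$, then $\bW\succeq\varepsilon_0\bI$ for a constant $\varepsilon_0\in(0,1]$. Third, a standard Gaussian $N\times T$ matrix $\bZ$ has $\|\bZ\|\lesssim\sqrt N$ if $T\le N$, and $\|\bZ\bZ^*/T-\bI\|\lesssim\sqrt{N/T}$ if $T\ge N$. Norms of Gaussian matrices have Gaussian tails, so the exceptional events contribute exponentially little to their moments.
\item[(F2)] The spectrum of $\bW$ converges to a Mar\v{c}enko--Pastur law. Hence $\lamcut$ tends to a positive limit strictly below the upper edge, and $\Cwf\lesssim N$.
\item[(F3)] For $x\ge N^{-1/2}$, the mean number of eigenvalues in $(\lamcut,(1+x)\lamcut]$ is $\lesssim Nx$. This follows from the local Mar\v{c}enko--Pastur law away from the origin \cite{BEKYY}.
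\item[(F4)] If $\gamma$ has IID $\CN(0,\sigma^2)$ coordinates, then $\cW_2^2(\nu,\gamma)\le\sigma^2D(\nu\|\gamma)$ for every law $\nu$ \cite{Tal}.
\end{itemize}

\section{Achievable rates without receiver CSI}\label{sec:ach}
Two schemes are needed. For short blocks we use Gelfand--Pinsker coding with regularized channel inversion, a filter familiar from vector perturbation \cite{HPS}. For long blocks we make the effective channel identifiable from the received covariance.

\subsection{Gain over the reverse link}
Let $\kappa=\E\tr[\rho\bW(\bI+\rho\bW)^{-1}]/N\in(0,1)$. Given $\bH$, draw $\bU\in\bbC^{N\times T}$ with IID $\CN(0,\bI+\rho\bW)$ columns and send
\begin{align}
\bX=\rho\,\kappa^{-1/2}\,\bH^*(\bI+\rho\bW)^{-1}\bU .
\end{align}
The mean power per column is $\rho^2\kappa^{-1}\E\tr[\bW(\bI+\rho\bW)^{-1}]=N\rho$.

Put $J=I(\bU;\bH)\lesssim NT$. The strong functional representation lemma \cite{LEG} gives a variable $A$, independent of $\bH$, such that $\bU$ is a function of $(A,\bH)$ and has entropy at most $J+\log(J+1)+4$ given $A$. As in \cite[Sec.~V]{LEG}, coding on $A$ uses only causal CSI and achieves
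\begin{align}\label{eq:sfrl}
I(A;\bY)\ge I(\bU;\bY)-I(\bU;\bH)-\log(J+1)-4
\end{align}
nats per block. With noncausal CSI the lemma can be applied to many blocks at once, which removes the last two terms.

The error $\bE=\bU-\sqrt\kappa\,\bY$ equals $(\bI+\rho\bW)^{-1}\bU-\sqrt\kappa\,\bZ$. Given $\bH$, its columns are IID $\CN(0,\bR)$ with $\bR=(\bI+\rho\bW)^{-1}+\kappa\bI$. Here $\bR\preceq2\bI$ and $\E\bR=\bI$. If $\gamma$ is the standard Gaussian law on $\bbC^{N\times T}$, then
\begin{align}\label{eq:gp}
I(\bU;\bY)-I(\bU;\bH)\ge h(\bU|\bH)-h(\bE)=T\Crev+D(P_{\bE}\|\gamma).
\end{align}

It remains to show that $\bE$ is far from Gaussian. Let $T\le N$, and let $\bZ'\sim\gamma$ be optimally coupled to $\bE$. By (F2), $\E\tr\bR^2\ge(1+c)N$. Gaussian fourth moments give
\begin{align}
\E\|\bE^*\bE-N\bI\|_\F^2\ge T^2\,\E\tr\bR^2\ge(1+c)T^2N,
\qquad
\E\|\bZ'^*\bZ'-N\bI\|_\F^2=T^2N .
\end{align}
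The triangle inequality in $L^2$ and (F1) now yield
\begin{align}
T^2N\lesssim\E\|\bE^*\bE-\bZ'^*\bZ'\|_\F^2
\le\E\big[(\|\bE\|+\|\bZ'\|)^2\|\bE-\bZ'\|_\F^2\big]
\lesssim N\,\cW_2^2(P_{\bE},\gamma)+e^{-cN}.
\end{align}
By (F4), $D(P_{\bE}\|\gamma)\gtrsim T^2$. For $T>N$, apply this to $\lfloor T/N\rfloor$ disjoint groups of $N$ columns. Divergence from a product law is superadditive, so $D(P_{\bE}\|\gamma)\gtrsim TN$. Substituting into \eqref{eq:gp} proves the following.

\begin{proposition}[Achievable gain]\label{prop:gain-lb}
For every $\beta$ and every $T\ge1$, $\C_T-\Crev\gtrsim\min\{T,N\}$. With causal CSI, the scheme loses a further amount $\lesssim T^{-1}\log(NT)$.
\end{proposition}

\subsection{Waterfilling without pilots}
Let $N\le T\le N^2$ and $\eta=\sqrt{N/T}$. Define $\bF=[(\bW/\lamcut-\bI)^+]^{1/2}$, with ordered eigenvalues $f_j$. For a standard Gaussian $N\times T$ code symbol $\bS$, send $\bX=\bH^*\bW^{\dagger}\bF\bS$, where $\dagger$ denotes the pseudoinverse. By \eqref{eq:wf} the power constraint holds. The output is $\bY=\bF\bS+\bZ$, and the rate per block is
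\begin{align}
I(\bS;\bY)=T\Cwf-I(\bS;\bF|\bY).
\end{align}
With $\tilde\bF=\bF+\eta\bG$, the chain rule gives
\begin{align}\label{eq:two}
I(\bS;\bF|\bY)\le I(\bY;\bF|\bS,\tilde\bF)+I(\tilde\bF;\bF|\bY).
\end{align}
Given $\bS$, the signal in $\bY-\tilde\bF\bS=-\eta\bG\bS+\bZ$ occupies at most $N^2$ complex dimensions. Its mean energy is $\eta^2NT=N^2$. The first term in \eqref{eq:two} is therefore at most $N^2\log2$.

For the second term we estimate $\bF$ from $\bY$. The modes near the cutoff need care, since the square root is not Lipschitz there. Let $\delta=c_0\eta$ for a large constant $c_0\ge1$, and set
\begin{align}
\bQ=\bY\bY^*/T-(1+\delta/2)\bI,\qquad \hat\bF=(\bQ^+)^{1/2}.
\end{align}
By (F1), the event $\cE=\{\bF^2-\delta\bI\preceq\bQ\preceq\bF^2\}$ fails with probability at most $e^{-cN}$. Conditioning on its indicator costs at most $\log2$. Its complement contributes at most $(N/2\eta^2)\E[\|\bF\|_\F^2\mathbf 1_{\cE^c}]\le1$, because $T\le N^2$.

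On $\cE$, both $\bF^2-\bQ$ and $\hat\bF^2-\bQ$ lie between $0$ and $\delta\bI$, so $\|\bF^2-\hat\bF^2\|\le\delta$. Let $(\hat f_j,\mathbf e_j)$ be the ordered eigenpairs of $\hat\bF$. If $\hat f_j>0$, Weyl's inequality gives $0<f_j^2\le\hat f_j^2+\delta$. For $x\ge0$ and $y>0$, the square $(x-y)^2$ is at most $|x^2-y^2|$ and at most $(x^2-y^2)^2/y^2$. Hence
\begin{align}\label{eq:col}
\|(\bF-\hat\bF)\mathbf e_j\|^2\le\min\Big\{\delta,\frac{\delta^2}{\hat f_j^2}\Big\}\le\frac{2\delta^2}{\hat f_j^2+\delta}.
\end{align}

Next let $\bP$ project onto the kernel of $\hat\bF$, so that $\|\bF^2\bP\|\le\delta$. In an eigenbasis of $\bF$, this implies
\begin{align}
f_j^4P_{jj}\le\delta^2,\qquad \sum_kf_k^4|P_{jk}|^2\le\delta^2P_{jj},\qquad \sum_kf_k^2|P_{jk}|^2\le\delta .
\end{align}
It follows that
\begin{align}\label{eq:null}
\|\bP\bF\bP\|_\F^2\le2\sum_{j:f_j>0}\ \sum_{k:f_k\ge f_j}f_jf_k|P_{jk}|^2\le2\delta\sum_{j:f_j>0}\min\{1,\delta^3/f_j^6\}.
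\end{align}

Given $\bY$, express $\tilde\bF-\hat\bF=(\bF-\hat\bF)+\eta\bG$ in the basis $(\mathbf e_j)$. Partition its real coordinates into the kernel block and one group for each $j$ with $\hat f_j>0$, taken from row and column $j$. Such a group has at most $2N$ coordinates, and its signal energy is at most twice the bound in \eqref{eq:col}. The noise variance per coordinate is $\eta^2/N$. The Gaussian capacity bound, applied to each group and to the kernel block, limits the contribution of $\cE$ to
\begin{align}
&\E\bigg[\mathbf 1_{\cE}\bigg(N\sum_{j:\hat f_j>0}\log\Big(1+\frac{2c_0^2}{\hat f_j^2+\delta}\Big)+\frac{N}{2\eta^2}\|\bP\bF\bP\|_\F^2\bigg)\bigg]\notag\\
&\qquad\lesssim N\,\E\sum_{j:f_j>0}\max\{f_j^2,\delta\}^{-1/2}+\frac N\delta\,\E\sum_{j:f_j>0}\min\{1,\delta^3/f_j^6\}.
\end{align}
Since $\delta\ge N^{-1/2}$, (F3) gives $\E\#\{j:0<f_j^2\le x\}\lesssim N\min\{x,1\}$ for $x\ge\delta$. Integration by parts shows that the two expectations are $\lesssim N$ and $\lesssim N\delta$. Thus \eqref{eq:two} is $\lesssim N^2$.

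\begin{proposition}[Achievable loss]\label{prop:loss-ub}
For every $\beta$ and $N\le T\le N^2$, $\Cwf-\C_T\lesssim N^2/T$. Causal CSI suffices.
\end{proposition}

\section{Converses by recoloring the noise}\label{sec:conv}
Both converses replace part of the white noise by Gaussian noise whose covariance depends on the fading. We first bound the price of this replacement. We then derive one inequality valid for every code and specialize it twice.

\subsection{The price of a hidden covariance}
A Stein kernel of a centered law $\nu$ on $\mathbb R^k$ is a matrix function $\tau$ such that $\E[\xi\cdot g(\xi)]=\E\langle\tau(\xi),\nabla g(\xi)\rangle$ for $\xi\sim\nu$ and all smooth compactly supported vector fields $g$. If $\gamma$ is the standard normal law, then \cite{LNP}
\begin{align}\label{eq:lnp}
\cW_2^2(\nu,\gamma)\le\E\|\tau(\xi)-\bI\|_\F^2 .
\end{align}

\begin{lemma}[Recoloring]\label{lem:key}
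Let $0<p\le b$. Let $\Theta$ be a random variable, $\psi$ an integrable real random variable, and $\bGam\succeq p\bI$ a bounded random Hermitian matrix. Given these, draw $\br\sim\CN(0,\bGam-p\bI)$. Let $\bzeta\sim\CN(0,b\bI)$ be independent of everything. If $u(\Theta,\bzeta)$ is integrable and
\begin{align}\label{eq:hyp}
\E\Big[e^{\psi}\int e^{u(\Theta,\bz)}\phi_{\bGam}(\bz)\dd\bz\Big]\le1,
\end{align}
then, with $\Theta^+=(\Theta,\lfloor\psi\rfloor,\br)$,
\begin{align}\label{eq:key}
\E\psi+\E u(\Theta,\bzeta)\le1+\frac3{pb}\,\E\big\|\E[\bGam|\Theta^+]-b\bI\big\|_\F^2 .
\end{align}
\end{lemma}

\begin{proof}
Let $\nu=\E[\phi_{\bGam}\,|\,\Theta,\lfloor\psi\rfloor]$, a random density. By \eqref{eq:hyp},
\begin{align}
\E\exp\Big(\lfloor\psi\rfloor+u(\Theta,\bzeta)+\log\frac{\nu(\bzeta)}{\phi_{b\bI}(\bzeta)}\Big)\le1 .
\end{align}
Jensen's inequality gives $\E\psi+\E u(\Theta,\bzeta)\le1+\E D(\phi_{b\bI}\|\nu)$.

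To bound this divergence, condition on $(\Theta,\lfloor\psi\rfloor)$ and pass to real coordinates in which $\phi_{b\bI}$ is the standard normal density $\gamma$. Write $\Gamma$ and $r$ for the images of $\bGam$ and $\br$, and put $q=p/b\le1$. Then $\nu$ is the density of $\xi=r+\sqrt q\,z$, where $z$ is an independent standard normal vector. Put $\Delta=\E[\Gamma|r]-\bI$ and $s^2=\E\|\Delta\|_\F^2$.

Given $\Gamma$, the vector $\xi$ is $\mathcal N(0,\Gamma)$. Hence $\E[\Gamma|\xi]=\bI+\E[\Delta|\xi]$ is a Stein kernel of $\nu$, and \eqref{eq:lnp} gives $\cW_2(\nu,\gamma)\le s$. Let $\ell=\log(\nu/\gamma)$. For a test field $g$, integration by parts gives
\begin{align}
\E[\nabla\ell(\xi)\cdot g(\xi)]=\E\langle\Gamma-\bI,\nabla g(\xi)\rangle=\E\langle\Delta,\nabla g(\xi)\rangle=q^{-1/2}\,\E[(\Delta z)\cdot g(\xi)].
\end{align}
Thus $\nabla\ell(\xi)=q^{-1/2}\E[\Delta z|\xi]$, and $\E\|\nabla\ell(\xi)\|^2\le s^2/q$.

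Because $\nu$ is a convolution with $\mathcal N(0,q\bI)$, the function $\ell(x)+\|x\|^2/(2q)$ is convex. Couple $\zeta\sim\gamma$ optimally to $\xi$. Since $\E\ell(\xi)\ge0$,
\begin{align}
-D(\gamma\|\nu)=\E\ell(\zeta)\ge\E[\nabla\ell(\xi)\cdot(\zeta-\xi)]-\frac{\E\|\zeta-\xi\|^2}{2q}\ge-\frac{s^2}{\sqrt q}-\frac{s^2}{2q}\ge-\frac{3s^2}{2q}.
\end{align}
The change of coordinates multiplies squared Frobenius norms of covariances by $2/b^2$. Averaging over $(\Theta,\lfloor\psi\rfloor)$ gives \eqref{eq:key}.
\end{proof}

\subsection{An inequality satisfied by every code}
Fix a code. Stack all columns of the $\bH_i\bX_i$ and of the $\bY_i$ into vectors $\bv,\by\in\bbC^d$, where $d=nNT$. For matrices $\bLam_i$ indexed by blocks, $\bLam$ denotes the $d\times d$ block-diagonal matrix in which each $\bLam_i$ occurs $T$ times. By Fano's inequality, it suffices to bound $I(M;\by)$.

Let $\bLam_i$ and $\bSig_i$ be positive definite functions of $\bH_i$, and put $\bK_i=\bSig_i^{-1}-\bLam_i$. Both choices below satisfy, for some $\mu>0$,
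\begin{align}\label{eq:budget}
\bH_i^*\bLam_i\bH_i\preceq\mu\bI,\qquad\E\tr\bK_i=\mu N\rho .
\end{align}
With \eqref{eq:power}, this gives $\E\,\bv^*\bLam\bv\le\E\tr\bK$.

Let $\imath(m,\by)=\log[P(m|\by)/P(m)]$, computed for the true channel. For every $\by$, the average of $e^{\imath(m,\by)}$ over messages is one. Since $M$ is independent of the fading,
\begin{align}\label{eq:one}
\E\int e^{\imath(M,\by)}\phi_{\bLam^{-1}}(\by)\dd\by=1 .
\end{align}
Choose $a\in(0,1)$ with $\bSig\succ a\bI$. Let $\tilde\bv=\bv+\bz_0$, with $\bz_0\sim\CN(0,a\bI)$ independent. We evaluate \eqref{eq:one} by sampling $\by=\tilde\bv+\bz$ with $\bz\sim\CN(0,\bSig-a\bI)$. The importance weight satisfies
\begin{align}
\log\frac{\phi_{\bLam^{-1}}(\tilde\bv+\bz)}{\phi_{\bSig}(\bz_0+\bz)}&=\psi_0+\bz^*\bK\bz+(\text{a term odd in }\bz),\\
\psi_0&=\log\det(\bLam\bSig)-\tilde\bv^*\bLam\tilde\bv+\bz_0^*\bSig^{-1}\bz_0 .
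\end{align}
Raise the weighted integrand to a power $\theta\in(0,1]$. By Jensen's inequality its mean is at most one. Then average over $\pm\bz$ and use the arithmetic--geometric mean inequality, which removes the odd term. With $\bar\imath(\bz)=\frac12[\imath(M,\tilde\bv+\bz)+\imath(M,\tilde\bv-\bz)]$, we obtain
\begin{align}\label{eq:star}
\E\Big[e^{\theta\psi_0}\int e^{\theta\bar\imath(\bz)+\theta\bz^*\bK\bz}\,\phi_{\bSig-a\bI}(\bz)\dd\bz\Big]\le1 .
\end{align}
If $\bzeta\sim\CN(0,(1-a)\bI)$ is independent, each pair $(M,\tilde\bv\pm\bzeta)$ has the true law of $(M,\by)$. Therefore
\begin{align}\label{eq:mean}
\E[\psi_0+\bar\imath(\bzeta)+\bzeta^*\bK\bzeta]
&=I(M;\by)+\E[\log\det(\bLam\bSig)+\tr\bK-\bv^*\bLam\bv]\notag\\
&\ge I(M;\by)+\E\log\det(\bLam\bSig).
\end{align}
For every $\psi$ used below, $\E|\psi|$ is at most linear in $n$, uniformly over codes. The entropy of $\lfloor\psi\rfloor$ is therefore $o(n)$.

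\subsection{Short coherence times}
Fix $\varepsilon\in(0,1]$ and let $\bW_\varepsilon=\max\{\bW,\varepsilon\}$. In each block take
\begin{align}
\mu=\frac1N\E\tr[\bW_\varepsilon(\bI+\rho\bW_\varepsilon)^{-1}],\qquad
\bSig_i=\frac1\mu\bW_\varepsilon(\bI+\rho\bW_\varepsilon)^{-1},\qquad
\bLam_i=\mu\bW_\varepsilon^{-1}.
\end{align}
Then $c\le\mu\le1/\rho$, and unitary invariance gives $\E\bSig_i=\bI$. The point of this choice is that $\bK=\mu\rho\bI$ is deterministic. Condition \eqref{eq:budget} holds, and $\bLam_i\bSig_i=(\bI+\rho\bW_\varepsilon)^{-1}$.

Set $a=\rho\varepsilon/(3+3\rho)$, so that $\bSig\succeq3a\bI$. By \eqref{eq:star} with $\theta=1$, Lemma~\ref{lem:key} applies to
\begin{align}
\Theta=(M,\tilde\bv),\quad\psi=\psi_0,\quad u=\bar\imath(\bz)+\mu\rho\|\bz\|^2,\quad\bGam=\bSig-a\bI,\quad p=a,\quad b=1-a .
\end{align}
Together with \eqref{eq:mean}, it gives
\begin{align}\label{eq:short}
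I(M;\by)\le nT\,\E\log\det(\bI+\rho\bW_\varepsilon)+1+\frac{3T}{a(1-a)}\sum_i\E\big\|\E[\bSig_i|\Theta^+]-\bI\big\|_\F^2 .
\end{align}

The matrix $\bSig_i$ is the upper-left block of a scalar function of $\left[\begin{smallmatrix}0&\bH_i\\\bH_i^*&0\end{smallmatrix}\right]$, and that function has Lipschitz constant at most $1/(\mu\sqrt\rho)$. A scalar Lipschitz function has the same constant on Hermitian matrices in Frobenius norm. Hence $\bSig_i$ is a Lipschitz function of $\bH_i$, uniformly in $\varepsilon$. Applying (F4) to the conditional law of $\bH_i$, and using the independence of the blocks, yields
\begin{align}\label{eq:t2}
\sum_i\E\big\|\E[\bSig_i|\Theta^+]-\bI\big\|_\F^2\lesssim\frac1N\sum_iI(\bH_i;\Theta^+)\le\frac1N\,I(\bH^n;\Theta^+).
\end{align}
Since $M$ is independent of $\bH^n$,
\begin{align}\label{eq:info}
I(\bH^n;\Theta^+)\le[h(\tilde\bv)-h(\bz_0)]+[h(\br)-h(\br|\bH^n)]+o(n).
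\end{align}
The second bracket is at most $d\log(1/a)$, because $\E\|\br\|^2\le d$ and $\bSig-2a\bI\succeq a\bI$. For the first, condition on the integers $J_i=\lceil\|\bW_i\|\rceil$, whose means and entropies are $\lesssim1$. We have $\|\bH_i\bX_i\|_\F^2\le J_i\|\bX_i\|_\F^2$. The Gaussian entropy bound, concavity and \eqref{eq:power} then give
\begin{align}
h(\tilde\bv)\le c_1n+d\,\E\log J_1+d\log(\pi e(1+\rho)).
\end{align}
Thus \eqref{eq:info} is $\lesssim nNT\log(e/\varepsilon)+o(n)$. Its factor $N$ cancels the factor $1/N$ in \eqref{eq:t2}. Divide \eqref{eq:short} by $nT$ and let $n\to\infty$. Raising an eigenvalue to $\varepsilon$ increases the log-determinant by at most $\rho\varepsilon$, so we have proved the following.

\begin{proposition}[Converse for the gain]\label{prop:gain-ub}
For every $\beta$, every $T\ge1$ and every $\varepsilon\in(0,1]$,
\begin{align}
\C_T-\Crev\lesssim\varepsilon\,\E\#\{j:\lambda_j<\varepsilon\}+\frac{T}{\varepsilon}\log\frac e\varepsilon .
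\end{align}
\end{proposition}

\subsection{Long coherence times}
Let $N\le T\le N^2$. The receiver can now estimate the channel, so we recolor the noise along its estimation error. Take $\bSig=\bI$, $a=1/2$ and $\bLam_i=\min\{1,\lamcut\bW_i^{-1}\}$, with value $1$ on the kernel of $\bW_i$. Then $0\preceq\bK_i\preceq\bI$. By \eqref{eq:wf}, condition \eqref{eq:budget} holds with $\mu=\lamcut$, and the right side of \eqref{eq:mean} is $-L$, where
\begin{align}
L=nT\Cwf-I(M;\by).
\end{align}
We show that $L\gtrsim nN^2$ for large $n$, and so may assume $L\le nN^2$. For a random variable $\Theta$, write
\begin{align}
m(\Theta)=\frac1n\sum_i\E\big\|\bK_i-\E[\bK_i|\Theta]\big\|_\F^2 .
\end{align}

\subsubsection{A stable estimation error forces a loss}
Let $\Theta$ include $(M,\tilde\bv)$. Set $\theta=1/15$, $\bDel=\bK-\E[\bK|\Theta]$ and $\bGam=(2\bI-\theta\bDel)^{-1}$. Then $\|\bDel\|\le1$, $\E\|\bDel\|_\F^2=nTm(\Theta)$, and
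\begin{align}
e^{\theta\bz^*\bDel\bz}\phi_{\bI/2}(\bz)=\det(2\bGam)\,\phi_{\bGam}(\bz).
\end{align}
By \eqref{eq:star}, Lemma~\ref{lem:key} applies with
\begin{align}
\psi=\theta\psi_0+\log\det(2\bGam),\quad u=\theta\bar\imath(\bz)+\theta\bz^*\E[\bK|\Theta]\bz,\quad p=\tfrac14,\quad b=\tfrac12 .
\end{align}
We have $\E\bDel=0$, and $-\log(1-x)\ge x+x^2/4$ for $|x|\le1/2$. With \eqref{eq:mean}, the left side of \eqref{eq:key} is therefore at least $-\theta L+\theta^2nTm(\Theta)/16$.

Call $\Theta$ \emph{stable} if $m(\Theta^+)\ge(1-\theta^2)m(\Theta)$. By orthogonality, this means $\E\|\E[\bDel|\Theta^+]\|_\F^2\le\theta^2nTm(\Theta)$. We also have
\begin{align}
\|\bGam-\bI/2-\theta\bDel/4\|_\F\le\theta^2\|\bDel\|_\F/4 .
\end{align}
For stable $\Theta$, the right side of \eqref{eq:key} is thus at most $1+6\theta^4nTm(\Theta)$. Since $6\theta^2<1/32$,
\begin{align}\label{eq:stable}
L\ge\frac{\theta}{32}\,nT\,m(\Theta)-\frac1\theta\qquad\text{whenever $\Theta$ is stable.}
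\end{align}
Whether or not $\Theta$ is stable, passing to $\Theta^+$ reveals a limited amount of information:
\begin{align}\label{eq:incr}
I(\bH^n;\Theta^+|\Theta)\le\E D(\phi_{\bGam-\bI/4}\|\phi_{\bI/4})+o(n)\lesssim nTm(\Theta)+o(n).
\end{align}

\subsubsection{A good code reveals little fine detail about the channel}
Put $\lambda_0=\min\{1,\lamcut/\bar\lambda\}$ and $\eta=(\lambda_0/6)\sqrt{N/T}$. Call block $i$ regular if $\|\bW_i\|\le\bar\lambda$, in which case $\bLam_i\succeq\lambda_0\bI$. Let $\Omega$ consist of the spectra of all the $\bW_i$, the matrices $\bK_i+\eta\bG_i$ for regular blocks, and the matrices $\bK_i$ for the other blocks. We claim that
\begin{align}\label{eq:fine}
I(\bH^n;M,\tilde\bv\,|\,\Omega)\lesssim nN^2 .
\end{align}

Define $\hat\bLam_i=\max\{\bLam_i-\eta\bG_i,\lambda_0/2\}$ on regular blocks and $\hat\bLam_i=\bLam_i$ otherwise. These matrices are functions of $\Omega$. On the symmetric event $\|\bG_i\|\le3$ the maximum has no effect. Off that event it adds at most $\eta\|\bG_i\|\bI$. By (F1) and a second-order Taylor bound, whose linear term has mean zero,
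\begin{align}
\E[\hat\bLam_i|\bH_i]\preceq(1+e^{-cN})\bLam_i,\qquad
\E[\log\det\bLam_i-\log\det\hat\bLam_i]\lesssim N\eta^2+e^{-cN}.
\end{align}
The $\bG_i$ are independent of $(\bH^n,\by)$, and \eqref{eq:budget} gives $\E\,\by^*\bLam\by\le d$. Using $T\le N^2$, we obtain
\begin{align}
I(\bv;\by|\Omega)\le\E[\by^*\hat\bLam\by-\log\det\hat\bLam]-d\le nT\Cwf+c_2nN^2 .
\end{align}
Since $M$ is independent of $\Omega$, we have $I(M;\by|\Omega)\ge I(M;\by)$. Hence $I(\bv;\by|M,\Omega)\le L+c_2nN^2$. Finally, $\tilde\bv$ is equivalent to two independent unit-noise observations of $\bv$, so
\begin{align}
I(\bH^n;M,\tilde\bv|\Omega)\le I(\bv;\tilde\bv|M,\Omega)\le2I(\bv;\by|M,\Omega).
\end{align}
This proves \eqref{eq:fine}.

\subsubsection{Limited information leaves an estimation error}
We next show that, for any $\Theta$ that includes $\Omega$,
\begin{align}\label{eq:rd}
I(\bH^n;\Theta|\Omega)\le\alpha\,nN^2\quad\Longrightarrow\quad m(\Theta)\ge N\eta^2e^{-c_3(\alpha+1)} .
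\end{align}

The first step is a Van Trees argument \cite{VT} on a unitary orbit. Condition on the spectrum of $\bW_1$, and let $\omega\le1/4$ be the empirical variance of the eigenvalues of $\bK_1$. The eigenvectors remain Haar distributed. For $0<\sigma\le1$, let $\bE$ be $\bK_1$ minus its conditional mean given $\bK_1+\sigma\bG$. Take an orthonormal basis $(\bB_k)$ of the Hermitian matrices. Let $\partial_k$ differentiate along conjugation by $e^{\jj t\bB_k}$, so that $\partial_k\bK_1=\jj[\bB_k,\bK_1]$. Then
\begin{align}
\sum_k\|\partial_k\bK_1\|_\F^2=2N^2\omega,\qquad
\sum_k\partial_k^2\bK_1=2(\tr\bK_1)\bI-2N\bK_1 ,
\end{align}
and the second sum has Frobenius norm $2N^{3/2}\sqrt\omega\le N^{3/2}$. By invariance, $\partial_k\E[\langle\partial_k\bK_1,\bE\rangle\,|\,\bK_1]$ has mean zero. Differentiate this expression, including the Gaussian likelihood, and sum over $k$ to get
\begin{align}
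2N^2\omega=-\E\Big\langle\sum_k\partial_k^2\bK_1,\bE\Big\rangle-\frac N\sigma\,\E\big\langle[\bK_1,\bE],[\bK_1,\bG]\big\rangle
\le\frac{2N^{3/2}}\sigma\big(\E\|\bE\|_\F^2\big)^{1/2}.
\end{align}
Here we used that commutation with $\bK_1$ does not increase the Frobenius norm. The mean square error is thus at least $N\omega^2\sigma^2$. By (F2), $\E[\omega^2\mathbf 1_{\{\text{regular}\}}]\ge c_4$.

Now let $O$ consist of $\sqrt t\,\bK_i+\bG_i'$ for all $i$, with fresh noise. On a regular block, $O$ and $\Omega$ together amount to one observation with $\sigma^{-2}=t+\eta^{-2}$. By the I--MMSE identity \cite{GSV}, the derivative of $I(\bH^n;O|\Omega)$ in $t$ is $N/2$ times the total mean square error. Therefore
\begin{align}
\frac{c_4}2\,nN^2\log(1+t\eta^2)\le I(\bH^n;O|\Omega)
\le I(\bH^n;\Theta|\Omega)+I(\bH^n;O|\Theta)
\le\alpha\,nN^2+\frac{nNt}2\,m(\Theta).
\end{align}
Choosing $t$ with $(c_4/2)\log(1+t\eta^2)=\alpha+1$ gives $m(\Theta)\ge2N/t$, which implies \eqref{eq:rd}.

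\subsubsection{Finding a stable variable}
We add observations until they stop helping, as in the pinning method of \cite{Mon}. Put $\Theta_0=(M,\tilde\bv,\Omega)$ and $\Theta_{j+1}=\Theta_j^+$. Let $k\le\infty$ be the first stable index. Since $m(\Theta_0)\le N\eta^2$,
\begin{align}\label{eq:geom}
m(\Theta_j)\le(1-\theta^2)^jN\eta^2\qquad(j\le k).
\end{align}
Because $TN\eta^2\le N^2$, the increments in \eqref{eq:incr} are bounded by a geometric series. With \eqref{eq:fine}, this gives a constant $\alpha$, independent of $j$, such that
\begin{align}
I(\bH^n;\Theta_j|\Omega)\le(\alpha-1)nN^2+j\cdot o(n)\qquad(j\le k).
\end{align}
Fix $j_0$ with $(1-\theta^2)^{j_0}<e^{-c_3(\alpha+1)}$. For large $n$, \eqref{eq:rd} applies to $\Theta_j$ for all $j\le\min\{k,j_0\}$. If $k\ge j_0$, it contradicts \eqref{eq:geom} at $j_0$. Hence $k<j_0$ and $m(\Theta_k)\gtrsim N\eta^2\gtrsim N^2/T$. Substituting into \eqref{eq:stable} gives $L\gtrsim nN^2$.

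\begin{proposition}[Converse for the loss]\label{prop:loss-lb}
For every $\beta$ and $N\le T\le N^2$, $\Cwf-\C_T\gtrsim N^2/T$.
\end{proposition}

\section{The coherence-time law in the three aspect-ratio cases}\label{sec:law}
Three of the four propositions have the same form at every aspect ratio. Proposition~\ref{prop:gain-ub} depends on the spectrum near the origin, and this separates the cases $\beta>1$, $\beta=1$ and $\beta<1$.

\subsection{The combined result}

\begin{theorem}[Coherence-time law]\label{thm:main}
Consider the IID Rayleigh channel of Section~\ref{sec:model}, with noncausal transmitter CSI and no receiver CSI. Fix $\beta,\rho>0$. The following hold for $N\ge N_0(\beta,\rho)$ and $1\le T\le N^2$, with constants depending only on $(\beta,\rho)$.
\begin{itemize}
\item[(a)] For every $\beta$,
\begin{align}
\Cwf-\C_T\asymp\min\{N,N^2/T\},\qquad\C_T-\Crev\gtrsim\min\{T,N\}.
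\end{align}
\item[(b)] If $\beta>1$, then
\begin{align}
\C_T-\Crev\asymp\min\{T,N\},\qquad\frac{\C_T-\Crev}{\Cwf-\C_T}\asymp\frac TN .
\end{align}
\item[(c)] Let $T\le N$ and $x=(T/N)\log(eN/T)$. Then $\C_T-\Crev\lesssim Nx^{3/5}$ if $\beta=1$, and $\C_T-\Crev\lesssim Nx^{1/2}$ if $\beta<1$.
\end{itemize}
The same statements hold with causal CSI if, in addition, $T\ge c_5\sqrt{\log N}$ for a large enough constant $c_5$.
\end{theorem}

\begin{proof}
The gain in (a) is Proposition~\ref{prop:gain-lb}. For $T\ge N$, the loss in (a) is given by Propositions~\ref{prop:loss-ub} and~\ref{prop:loss-lb}. For $T<N$, the loss is at most $\Cwf\lesssim N$. To bound it below, choose an integer $k$ with $N\le kT\le2N$. Then $\C_T\le\C_{kT}$ by \eqref{eq:super}, and Proposition~\ref{prop:loss-lb} applies to $\C_{kT}$.

For (b), take $\varepsilon=\varepsilon_0$ in Proposition~\ref{prop:gain-ub}. By (F1) its first term is exponentially small, so the gain is $\lesssim T$. The gain is also at most $\Cwf\lesssim N$.

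For (c) with $\beta<1$, bound the eigenvalue count by $N$ and take $\varepsilon=x^{1/2}$. For $\beta=1$, we claim that $\E\#\{j:\lambda_j<\varepsilon\}\le2N\sqrt\varepsilon+1$. Let $k=\lceil N\sqrt\varepsilon\rceil$; the claim is trivial if $k=N$. Otherwise delete $k$ rows of $\bH$. The remaining Gram matrix $\bW'$ has $\E\tr\bW'^{-1}=N(N-k)/k$. By interlacing, the count is at most $k+\varepsilon\tr\bW'^{-1}$, which proves the claim. Now take $\varepsilon=x^{2/5}$. In both cases $T/N\le x\le\varepsilon\le1$, so $T\log(e/\varepsilon)\le Nx$, and (c) follows.

The converses also cover causal codes. Among the achievable rates only Proposition~\ref{prop:gain-lb} changes, and its extra term is absorbed when $T\ge c_5\sqrt{\log N}$.
\end{proof}

\subsection{Consequence for the square ratio}
If $T>N^2$, split each block into pieces of length between $\lfloor N^2/2\rfloor$ and $N^2$. Then \eqref{eq:super} and part (a) give $\Cwf-\C_T\lesssim1$, while Proposition~\ref{prop:gain-lb} still applies. Hence, for every $\beta$ and every sequence $T=T(N)$,
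\begin{align}
\frac{\Cwf-\C_T}N\to0\iff\frac TN\to\infty,\qquad\qquad
\frac{\C_T-\Crev}N\to0\iff\frac TN\to0 .
\end{align}
At $\beta=1$, the limit of $\Cwf/N$ is the parametric curve of \cite{AH}. The limit of $\Crev/N$ is the isotropic curve \cite{TV}
\begin{align}
2\log\frac{1+\sqrt{1+4\rho}}2-\frac{(\sqrt{1+4\rho}-1)^2}{4\rho}.
\end{align}
The low-SNR slopes of these two limits are $4$ and $1$. In the large-antenna limit, transmitter CSI alone therefore yields the full factor of four when $T\gg N$ and none of it when $T\ll N$. When $T\asymp N$, the capacity per antenna stays bounded away from both curves at each fixed SNR.

\section{Concluding remarks}\label{sec:remarks}
For the IID Rayleigh channel without receiver CSI, the ratio $T/N$ decides how much of the waterfilling gain is available. For $\beta>1$, fixed SNR, large $N$ and $T\le N^2$, both the part obtained and the part lost are now known up to constant factors. Both converses follow from Lemma~\ref{lem:key}. For short blocks, the receiver cannot predict a worst-case noise covariance. For long blocks, the same argument applies to its residual estimation error.

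Two questions are left open. First, for $\beta\le1$ and $T\ll N$, the bounds on the gain do not match. The hard edge that complicates waterfilling in \cite{AH} also makes the worst-case covariance nearly singular, and the lemma pays for this through its factor $1/p$. We expect the gain to be of order $T$ there too, but have not proved it. Second, our constants depend on the SNR and the aspect ratio and are not sharp. The exact capacity per antenna at a fixed ratio $T/N$ is not determined here.

\end{document}
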